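# Minimum spanning tree release under arbitrary neighborhood notions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of an almost minimum spanning tree of a public graph on $n$ nodes whose weights are protected by pure $\epsilon$-differential privacy. Pinot's PAMST algorithm works for any neighborhood notion, with error $O(n^2\log n/\epsilon)$ when an individual moves each weight by at most one. Near-optimal bounds have since been published for the $\ell_1$ and $\ell_\infty$ notions. This paper treats every norm, and has three contributions.

First, we give a mechanism that competes with every spanning tree $T$. Up to logarithmic factors, it pays only the error needed to publish the $n-1$ weights of $T$ if $T$ were known in advance. Its bound never exceeds that of PAMST by more than a constant factor. Second, we determine the optimal error for every graph and every norm, within a factor $O(\log^5 n)$, by a volume formula. Finally, we obtain polynomial improvements in two concrete settings. In Pinot's graph sketching framework with $U$ possible records, the error drops to $\tilde O(n^{3/2}\sqrt{\log U}/\epsilon)$, which is tight up to logarithms. When individuals are nodes and some optimal tree has bounded degree, it drops to $O(n\log n/\epsilon)$. The mechanisms are not computationally efficient.

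## Introduction

A minimum spanning tree is a compact summary of a weighted graph, and many clustering methods start from one. When the weights come from personal data, the tree itself can leak information. Sealfon [Sea16] formalized this problem with a public topology and private weights, two weight functions being neighbors when they are close in $\ell_1$. Pinot [Pin18] noted that one person often affects many edges. He introduced the $\ell_\infty$ notion and PAMST, a private version of Prim's algorithm.

Hladík and Tětek [HT24] showed that the error of PAMST has the optimal order for $\ell_\infty$ on the complete graph. For both norms, they also found the optimal error on each graph within a factor $O(\log n)$. Under the weaker requirement of approximate privacy, Pagh, Retschmeier, Wu and Zhang [PRWZ25] obtained error $\tilde\Theta(n^{3/2})$ for $\ell_\infty$. Imola, Pagh and Retschmeier [IPR26] showed that this relaxation does not help for $\ell_1$ on worst-case graphs.

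These two norms see only the size of an individual's contribution. In the examples of [Pin18], the contribution also has a shape: it is a browsing path, or the clique of questions answered by "yes". Enclosing such vectors in a cube can cost a polynomial factor. Our aim is to improve the accuracy theorem of PAMST to a nearly optimal one for each neighborhood notion. To our knowledge, no such result has been published. For linear queries, the corresponding geometric theory goes back to Hardt and Talwar [HT10]; see also [NTZ13].

Chapter 1 fixes the framework. Chapter 2 presents the mechanism and its accuracy (Theorem 2.3.2). Chapter 3 proves the lower bounds and characterizes the optimal error (Theorem 3.2.1). Chapter 4 contains the applications. One geometric lemma is proved in Appendix A.

# Chapter 1. Differential privacy for weighted graphs

## 1.1 Neighboring and error

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ nodes, and let $w\in\mathbb R^E$ be its weights. We write $\mathbf 1_T$ for the indicator vector of an edge set $T$, and $w(T)=\langle w,\mathbf 1_T\rangle$. For a family $\mathcal F$ of spanning trees, $w(\mathcal F)=\min_{T\in\mathcal F}w(T)$. A vector is *$j$-sparse* if it has at most $j$ nonzero coordinates. The letters $c,C$ denote positive absolute constants that may change from line to line.

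**Definition 1.1.1 (Neighborhood notion).** A neighborhood notion is the unit ball $K$ of a norm $\|\cdot\|_K$ on $\mathbb R^E$. A mechanism $\mathcal M$ is *$\epsilon$-private* for $K$ if
$$\mathbb P[\mathcal M(w)\in S]\le \exp(\epsilon)\,\mathbb P[\mathcal M(w')\in S]$$
for every event $S$, whenever $w-w'\in K$. The dual norm $\|x\|_*=\max_{v\in K}\langle v,x\rangle$ is the sensitivity of the query $w\mapsto\langle w,x\rangle$.

Both $G$ and $K$ are public. We do not assume that $K$ is invariant under permutations or sign changes of the coordinates.

**Definition 1.1.2 (Error).** The error of a spanning tree is its weight minus that of a minimum spanning tree. We denote by $\mathrm{Opt}(G,K,\epsilon)$ the infimum, over $\epsilon$-private mechanisms, of the supremum over $w$ of the expected error.

## 1.2 Classical results

We use post-processing, group privacy, and the additivity of $\epsilon$ under adaptive composition [DR14].

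**Proposition 1.2.1 (Exponential mechanism [MT07, DR14]).** Let $q_y(w)$ be scores indexed by a finite set $Y$. Suppose that for each pair of neighbors $w,w'$, the numbers $q_y(w')-q_y(w)$ lie in a common interval of length $2d$. Then drawing $\hat y$ with probability proportional to $\exp(-\epsilon q_y(w)/2d)$ is $\epsilon$-private, and
$$\mathbb P\Big[q_{\hat y}>\min_y q_y+\tfrac{2d}{\epsilon}(\ln|Y|+t)\Big]\le \exp(-t).$$

The interval need not be centered, because adding one number to all scores leaves the distribution unchanged.

**Proposition 1.2.2 (Bourgain–Milman [BM87]).** Every symmetric convex body $Q\subset\mathbb R^s$ and its polar $Q^\circ$ satisfy $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge(c/s)^s$.

# Chapter 2. Private minimum spanning tree for any norm

This chapter recalls the known bounds, introduces the quantity that replaces them, and then analyzes the mechanism.

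## 2.1 Known bounds

We state Pinot's theorem without his normalization of the weights by $|E|$.

**Theorem 2.1.1 ([Pin18]).** If $K\subset[-\delta,\delta]^E$, then PAMST is $\epsilon$-private and has error $O(\delta n^2\ln(n/\gamma)/\epsilon)$ with probability at least $1-\gamma$.

Let $D$ be the maximum of $|T\setminus T'|$ over pairs of spanning trees. The upper bounds of [HT24] on the expected error are $O(D\log n/\epsilon)$ for the $\ell_1$ ball and $O(D^2\log n/\epsilon)$ for the cube. On the complete graph $D=\Theta(n)$, and both bounds are tight. Theorem 2.1.1 can therefore be improved in order on that graph only by using more information about $K$ or $w$. We use both.

## 2.2 The volume cost

**Definition 2.2.1 (Volume cost).** Let $a=(a_1,\dots,a_k)$ be linearly independent vectors of $\mathbb R^E$. For $S\subset[k]$, put
$$K_S=\{(\langle a_i,v\rangle)_{i\in S}:v\in K\}\subset\mathbb R^S.$$
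A vector $b\in(0,\infty)^k$ is *admissible* if
$$\operatorname{vol}(K_S)\le\frac1{|S|!}\prod_{i\in S}2b_i\qquad\text{for every nonempty }S\subset[k].$$
The *volume cost* $\Gamma(a)$ is the minimum of $\sum_i b_i$ over admissible $b$. For a spanning tree $T$, set
$$\Gamma(T)=\Gamma\big((\mathbf 1_e)_{e\in T}\big),\qquad \Delta(T)=\|\mathbf 1_T\|_*,\qquad \Lambda(T)=\Gamma(T)\ln^2\Big(2+\frac{n\Delta(T)}{\Gamma(T)}\Big).$$

**Remark 2.2.1.** The right side of the volume constraint is the volume of the cross-polytope with semi-axes $b_i$. Hence $b$ is admissible whenever $\sum_i|\langle a_i,v\rangle|/b_i\le1$ for all $v\in K$. In the other direction, singletons force $b_i\ge\|a_i\|_*$. Therefore
$$\sum_i\|a_i\|_*\le\Gamma(a)\le k\sum_i\|a_i\|_*.\tag{1}$$
In particular $\Delta(T)\le\Gamma(T)$ and $\Lambda(T)\le\Gamma(T)\ln^2(n+2)$.

The cost $\Gamma(T)$ depends only on how individuals affect the edges of $T$, whereas a mechanism must compare exponentially many trees. The link is that a tree of small cost is close to a sparse vector, and sparse vectors have few possible supports.

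The passage from volumes to vector balancing, and from balancing to sparse approximation, follows [DNTT18] and [RR22]. We need a weighted version without logarithmic loss, which we get by minimizing a concave penalty. Fix an admissible $b$ with $\sum_ib_i=\Gamma(a)$, and for $x\in\mathbb R^k$ put
$$N(x)=\Big\|\sum_ix_ia_i\Big\|_*+|\langle b,x\rangle|.$$
Products $xy$ of vectors are coordinatewise, and vectors indexed by $S$ are extended by zero.

**Lemma 2.2.1.** There is an absolute constant $c_0>0$ with the following property. Let $S\subset[k]$ be nonempty, and let $x\in(0,\infty)^S$ satisfy $b_ix_i\le\eta$ for all $i\in S$. Then some $y\in[-1,1]^S$ satisfies $N(xy)\le2\eta$ and $\sum_iy_i^2\ge c_0|S|$.

The proof is in Appendix A.

**Proposition 2.2.1 (Sparse approximation).** For every integer $j\ge1$ there is a $j$-sparse $x\in\mathbb R^k$ with
$$\Big\|\sum_ia_i-\sum_ix_ia_i\Big\|_*\le \frac{C\,\Gamma(a)}{j}.$$

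**Proof.** We first prove a halving step, with $C_1=2000/c_0$:

> If $x\ge0$ is $r$-sparse and $M=\langle b,x\rangle$, there is an $(r/2)$-sparse $x'\ge0$ with $N(x'-x)\le C_1M/r$.

Put $\lambda=c_0r/1000$. If $M=0$ or $\lambda<1$, take $x'=0$, since $N(x)\le2M$. Otherwise put $\mu=M/r$, and let $x'$ minimize the continuous coercive function
$$\Psi(z)=\sum_i\sqrt{\mu b_iz_i}+\lambda N(z-x),\qquad z\in[0,\infty)^k.$$
By Cauchy–Schwarz, $\Psi(x')\le\Psi(x)\le\sqrt{\mu rM}=M$. Thus $N(x'-x)\le M/\lambda$, as required. It follows that $\langle b,x'\rangle\le2M$, so at most $r/4$ indices have $b_ix_i'>8\mu$.

To count the other nonzero coordinates, fix an integer $l\ge0$, and let
$$\eta=8\mu2^{-l},\qquad S_l=\{i:\eta/2<b_ix_i'\le\eta\}.$$
If $S_l$ is nonempty, take $y$ from Lemma 2.2.1 for the restriction of $x'$ to $S_l$. Both vectors $x'\pm x'y$ are nonnegative. On $[-1,1]$ we have $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$, so minimality gives
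$$0\le\frac{\Psi(x'+x'y)+\Psi(x'-x'y)}2-\Psi(x')\le-\frac{c_0|S_l|}8\sqrt{\frac{\mu\eta}2}+2\lambda\eta.$$
Hence $|S_l|\le64\lambda2^{-l/2}/c_0$. These bounds sum to less than $r/4$, which proves the halving step.

Now assume $j<k$, as the other case is trivial. Start from the all-ones vector, with $r$ a power of two at least $k$, and halve until $r\le j$. Each step multiplies $\langle b,x\rangle$ by at most $1+C_1/r$, so this quantity stays below $\exp(C_1)\Gamma(a)$. The total displacement in $N$ is at most $C_1\exp(C_1)\Gamma(a)\sum_r1/r$, where $r$ ranges over powers of two larger than $j$. The last sum is at most $2/j$. ∎

## 2.3 The algorithm

We first select within a family of trees by choosing finer and finer sparse descriptions. This step is a routine combination of chaining with the exponential mechanism, included for completeness. Chaining was used for private query release in [BBNS19].

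Let $L=\lceil\log_2n\rceil$. Consider a family $\mathcal F$ of spanning trees, a center $x_0\in\mathbb R^E$, and positive numbers $\beta_0,\dots,\beta_L$ such that, for each $T\in\mathcal F$:

- $\|\mathbf 1_T-x_0\|_*\le\beta_0$;
- for $1\le l\le L$, the vector $\mathbf 1_T-x_0$ is within $\|\cdot\|_*$-distance $\beta_l$ of a $2^l$-sparse vector.

Set
$$H=\Big(\sum_{l=0}^L\sqrt{2^l\beta_l}\Big)^2,\qquad d_l=\beta_l+2^{-L}\beta_0,\qquad Z=\sum_{l=0}^L\sqrt{2^ld_l}.$$
Since $\sum_{l\le L}2^{(l-L)/2}<4$, we have $Z\le5\sqrt H$.

A nearest $2^l$-sparse vector to $\mathbf 1_T-x_0$ has norm at most $2\beta_0$. In each coordinate subspace of dimension $\min(2^l,|E|)$, fix a $2^{-L}\beta_0$-net of the ball of radius $2\beta_0$. The usual volume bound gives such a net with at most $(9n)^{2^l}$ points. Rounding to these nets defines labels $\pi_l(T)$ with
$$\|\mathbf 1_T-x_0-\pi_l(T)\|_*\le d_l,\tag{2}$$
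and $\pi_l$ takes at most $(9n|E|)^{2^l}\le n^{5\cdot2^l}$ values. Put $\pi_0(T)=0$, which also satisfies (2), and $\pi_{L+1}(T)=T$. No label depends on $w$.

> **Algorithm 1: Refine$(\mathcal F,w,\epsilon)$**
>
> 1. Set $\mathcal F_0=\mathcal F$ and $\epsilon_l=\epsilon\sqrt{2^ld_l}/Z$.
> 2. For $l=0,\dots,L$, partition $\mathcal F_l$ by the value of $\pi_{l+1}$. Draw a part $\mathcal B$ with probability proportional to $\exp(-\epsilon_lw(\mathcal B)/2d_l)$, and set $\mathcal F_{l+1}=\mathcal B$.
> 3. Return the only tree $\hat T$ in $\mathcal F_{L+1}$.

**Proposition 2.3.1.** Refine is $\epsilon$-private. For $\gamma\in(0,1)$, with probability at least $1-\gamma/2$,
$$w(\hat T)-w(\mathcal F)\le600H\ln(n/\gamma)/\epsilon.$$
Moreover $\mathbb E[w(\hat T)]-w(\mathcal F)\le600H\ln n/\epsilon$.

**Proof.** All trees of $\mathcal F_l$ have the same label $\pi_l$. By (2), adding $v\in K$ to the weights changes each of their weights by $\langle v,x_0+\pi_l\rangle$, up to $\pm d_l$. The same holds for each score $w(\mathcal B)$. So step $l$ is $\epsilon_l$-private, and $\sum_l\epsilon_l=\epsilon$.

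Step $l$ has at most $n^{10\cdot2^l}$ choices. For $l=L$, this is because $G$ has at most $n^{n-2}$ spanning trees. Apply Proposition 1.2.1 at step $l$ with parameter $t+l+1$, where $t\ge0$. With probability at least $1-\exp(-t)$,
$$w(\hat T)-w(\mathcal F)=\sum_l\big(w(\mathcal F_{l+1})-w(\mathcal F_l)\big)\le\sum_l\frac{2d_l}{\epsilon_l}2^l(11\ln n+t)=\frac{2Z^2}\epsilon(11\ln n+t).$$
Taking $t=\ln(2/\gamma)$ gives the first bound, and integrating the tail gives the second. ∎

We now group trees of similar cost. For a spanning tree $T$, round $\Gamma(T)$ and $\max(\Delta(T),\Gamma(T)/n)$ up to integer powers of two, denoted $g$ and $d$. A *class* $\mathcal F$ is a nonempty set consisting of all trees with a given pair $(g_{\mathcal F},d_{\mathcal F})$. Note that $g/2n\le d\le g$.

By Proposition 2.2.1, a class satisfies the hypotheses above with $x_0=0$ and $\beta_l=\min(d,Cg2^{-l})$, where $C\ge1$. Let $H_{\mathcal F}$ be the resulting value of $H$, and let $\nu$ be the number of classes. The classes have different sensitivities, so we choose among them with the generalized exponential mechanism of Raskhodnikova and Smith [RS16].

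> **Algorithm 2: VolumeTree$(G,K,w,\epsilon,\gamma)$**
>
> 1. Set $t=4\ln(2\nu/\gamma)/\epsilon$. For each class, compute
> $$q_{\mathcal F}=w(\mathcal F)+\frac{1200H_{\mathcal F}}{\epsilon}\ln\frac n\gamma+td_{\mathcal F},\qquad r_{\mathcal F}=\max_{\mathcal F'}\frac{q_{\mathcal F}-q_{\mathcal F'}}{d_{\mathcal F}+d_{\mathcal F'}}.$$
> 2. Draw a class $\hat{\mathcal F}$ with probability proportional to $\exp(-\epsilon r_{\mathcal F}/4)$.
> 3. Return $\hat T=\text{Refine}(\hat{\mathcal F},w,\epsilon/2)$.

**Theorem 2.3.1.** For every $G$, $K$ and $\epsilon>0$, VolumeTree is $\epsilon$-private.

**Proof.** The score $q_{\mathcal F}$ has sensitivity at most $d_{\mathcal F}$, so $r_{\mathcal F}$ has sensitivity at most one. Steps 2 and 3 are thus each $\epsilon/2$-private. ∎

**Theorem 2.3.2.** For every $G$, $K$, $w$, $\epsilon>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$, the output of VolumeTree satisfies
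$$w(\hat T)\le\min_{T}\Big\{w(T)+\frac{C\,\Lambda(T)}\epsilon\ln\frac n\gamma\Big\},$$
where the minimum is over all spanning trees of $G$.

**Proof.** By (1), $\Gamma(T)$ lies between $\|\mathbf 1_e\|_*$ and $n^2\|\mathbf 1_e\|_*$ for some edge $e$. So $g$ takes $O(|E|\ln n)$ values, and $d$ takes $O(\ln n)$ values for each $g$. Hence $\nu\le n^C$.

Next, $\sqrt{H_{\mathcal F}}=\sum_{l\le L}\sqrt{\min(2^ld,Cg)}$. The terms with $2^ld\le g$ sum to $O(\sqrt g)$. There are $O(\ln(2+nd/g))$ other terms, each of size $O(\sqrt g)$. For $T\in\mathcal F$ we have $g\le2\Gamma(T)$ and $nd/g\le2\max(1,n\Delta(T)/\Gamma(T))$. Therefore
$$d_{\mathcal F}\le H_{\mathcal F}\le C\Lambda(T)\qquad\text{for all }T\in\mathcal F.\tag{3}$$

The minimum of $r_{\mathcal F}$ is zero, attained at a minimizer of $q_{\mathcal F}$. So $r_{\hat{\mathcal F}}\le t$ with probability at least $1-\gamma/2$. By Proposition 2.3.1, $w(\hat T)\le q_{\hat{\mathcal F}}-td_{\hat{\mathcal F}}$ with probability at least $1-\gamma/2$. When both events hold, every class $\mathcal F$ satisfies
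$$w(\hat T)\le q_{\mathcal F}+td_{\mathcal F}=w(\mathcal F)+\frac{1200H_{\mathcal F}}\epsilon\ln\frac n\gamma+2td_{\mathcal F}.$$
Inequality (3) and the bound on $\nu$ complete the proof. ∎

## 2.4 Bounds comparison

**Corollary 2.4.1.** If $K\subset[-\delta,\delta]^E$, then $\Lambda(T)\le C\delta n^2$ for all $T$. Thus Theorem 2.3.2 implies the error bound of Theorem 2.1.1, with no extra logarithmic factor.

**Proof.** We have $\Delta(T)\le n\delta$, and $y=\delta n^2/\Gamma(T)\ge1$ by (1). Hence $\Lambda(T)\le\delta n^2\ln^2(2+y)/y\le C\delta n^2$. ∎

For the $\ell_1$ ball, $\Gamma(T)=n-1$ and $\Delta(T)=1$, so the same theorem gives Sealfon's bound $O(n\ln(n/\gamma)/\epsilon)$. Chapter 4 gives cases where it is polynomially better than both.

# Chapter 3. Optimality on every graph

We show that the volume cost is a lower bound for private comparisons. We then identify the comparisons that every spanning tree mechanism must make.

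## 3.1 A lower bound for releasing signs

Let $a_1,\dots,a_k$ be linearly independent. For $z\in\mathbb R^E$ and $\sigma\in\{-1,1\}^k$, define
$$\operatorname{loss}(z,\sigma)=\sum_i\max(0,-\sigma_i\langle a_i,z\rangle).$$

**Proposition 3.1.1.** Let $0<\epsilon\le1$ and $\alpha>0$. Suppose that for every $R$, some $\epsilon$-private mechanism with values in $\{-1,1\}^k$ has expected loss at most $\alpha$ whenever $\|z\|_1\le R$. Then $\Gamma(a)\le C\epsilon\alpha$.

**Proof.** We turn signs into estimates by binary search, and then apply a volume argument in the spirit of [HT10]. Write $Az=(\langle a_i,z\rangle)_i$, and let $B$ be a linear right inverse of $A$.

*Step 1: smoothing.* Let $p_z(\sigma)$ be the output probabilities of the mechanism for $R$, and put
$$\bar p_z(\sigma)=\sup_u p_{z+u}(\sigma)\exp(-\epsilon\|u\|_K).$$
Group privacy gives $p_z\le\bar p_z\le\exp(\epsilon)p_z$. Let $\tilde p_z$ be $\bar p_z$ normalized to total mass one. Then
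$$\tilde p_z\le\exp(1)\,p_z,\qquad \tilde p_{z+u}\ge\exp(-2\epsilon\|u\|_K)\,\tilde p_z.\tag{4}$$
On an integrable random input $X$, the expected loss of $\tilde p$ is at most
$$\exp(1)\,\alpha+\mathbb E\big[\|AX\|_1\mathbf 1_{\{\|X\|_1>R\}}\big].$$
This is at most $3\alpha$ once $R$ is large enough, depending only on the law of $X$.

*Step 2: binary search.* Draw $W$ with density proportional to $\exp(-\epsilon\|w\|_K)$, and put $\theta=AW$. For a large integer $I$, set $\theta^{(I)}=0$ and $\rho_i^{(I)}=8\,\mathbb E|\theta_i|$.

For $l=I,\dots,1$, run a mechanism from Step 1 on $(W-B\theta^{(l)})/l^2$, with $R$ large enough for the law of this input. Call its answer $\sigma$, and define
$$\xi_{i,l}=\max\big(0,-\sigma_i(\theta_i-\theta_i^{(l)})\big),$$
$$\theta_i^{(l-1)}=\theta_i^{(l)}+\sigma_i\rho_i^{(l)}/2,\qquad\rho_i^{(l-1)}=\rho_i^{(l)}/2+16l^2\,\mathbb E\xi_{i,l}.$$
The radii are deterministic, so each estimate is a function of the previous answers. Step 1 gives $\sum_i\mathbb E\xi_{i,l}\le3\alpha l^2$. Put $t_i=\rho_i^{(0)}$. For $I$ large enough,
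$$\sum_it_i\le2^{-I}\sum_i8\,\mathbb E|\theta_i|+48\alpha\sum_{l\ge1}l^42^{1-l}\le C\alpha.\tag{5}$$

If $|\theta_i-\theta_i^{(l)}|\le\rho_i^{(l)}$, then $|\theta_i-\theta_i^{(l-1)}|\le\rho_i^{(l)}/2+\xi_{i,l}$. By Markov's inequality, the final residual $Y=\theta-\theta^{(0)}$ therefore satisfies
$$\mathbb P[|Y_i|>t_i]\le\frac18+\sum_{l\ge1}\frac1{16l^2}<\frac14.\tag{6}$$

Let $f(w,\tau)$ be the joint density of $W$ and the list $\tau$ of all answers. By (4) and $\sum_l2/l^2<4$, we have $f(w+u,\tau)\ge\exp(-5\epsilon\|u\|_K)f(w,\tau)$. A change of variables gives, for every Borel set $Q$,
$$\mathbb P[Y\in Q+Au]\ge\exp(-5\epsilon\|u\|_K)\,\mathbb P[Y\in Q].\tag{7}$$

*Step 3: volumes.* Fix $S\subset[k]$ of size $s\ge1$, and let $j=\lceil s/2\rceil$. By (6), with probability at least $1/2$, at least $j$ indices of $S$ have $|Y_i|\le t_i$. So for some $J\subset S$ of size $j$, the box $Q=\prod_{i\in J}[-t_i,t_i]$ satisfies
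$$\mathbb P[Y_J\in Q]\ge2^{-s-1}\ge8^{-j}.$$
Put $C_2=8\exp(5)$. By (7), $\mathbb P[Y_J\in Q+z]\ge C_2^{-j}$ for every $z\in(j/\epsilon)K_J$. The integral of this probability over all $z\in\mathbb R^J$ equals $\operatorname{vol}(Q)$. Hence
$$\operatorname{vol}(K_J)\le j^{-j}\prod_{i\in J}2C_2\epsilon t_i.$$

Repeat the argument on $S\setminus J$. This partitions $S$ into sets $J_1,J_2,\dots$ of sizes $j_1,j_2,\dots$. At most $s2^{-r}$ indices remain after $r$ rounds, so $\sum_rrj_r\le2s$. Gibbs' inequality, with reference weights $2^{-r}$, gives $\sum_rj_r\log_2(s/j_r)\le\sum_rrj_r$. Thus $\prod_rj_r^{-j_r}\le(4/s)^s\le4^s/s!$. Since $K_S\subset\prod_rK_{J_r}$,
$$\operatorname{vol}(K_S)\le\frac1{s!}\prod_{i\in S}8C_2\epsilon t_i.$$
So $b_i=4C_2\epsilon t_i$ is admissible, and (5) completes the proof. ∎

This gives Theorem 2.3.2 an operational meaning. Let $\mathrm{Rel}(T)$ be the infimum of the worst-case expected $\ell_1$ error of $\epsilon$-private estimators of $(w(e))_{e\in T}$, where $T$ is fixed and public.

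**Corollary 3.1.1.** For $0<\epsilon\le1$, with probability at least $1-\gamma$, VolumeTree returns a tree with
$$w(\hat T)\le\min_T\big\{w(T)+C\,\mathrm{Rel}(T)\ln^2n\,\ln(n/\gamma)\big\}.$$

**Proof.** The signs of an estimate have loss at most its $\ell_1$ error. Proposition 3.1.1 thus gives $\Gamma(T)\le C\epsilon\,\mathrm{Rel}(T)$. Apply Theorem 2.3.2 and Remark 2.2.1. ∎

## 3.2 Exchange systems

Finding a tree can be much easier than publishing its weights, for instance when $G$ is a cycle. The optimal error depends only on differences between edges that can replace one another. The next definition extends the parallel-edge construction of [Sea16], and is related to the binary codes of trees in [HT24].

**Definition 3.2.1 (Exchange system).** Pairs $(e_1,f_1),\dots,(e_k,f_k)$ of $2k$ distinct edges form an *exchange system* if, for some integer weight function $u$, the minimum spanning trees are exactly the $2^k$ sets made of one edge from each pair and a fixed set of other edges. We put
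$$\Gamma^*(G,K)=\max\ \Gamma\big((\mathbf 1_{e_i}-\mathbf 1_{f_i})_{i\le k}\big),$$
the maximum being over all exchange systems. The empty system has cost zero.

**Theorem 3.2.1.** For every connected graph $G$, every neighborhood notion $K$ and every $0<\epsilon\le1$,
$$\frac{c\,\Gamma^*(G,K)}\epsilon\le\mathrm{Opt}(G,K,\epsilon)\le\frac{C\,\Gamma^*(G,K)\ln^5n}\epsilon.$$

The upper bound needs two combinatorial lemmas. An order of the nodes is *adapted* to a spanning tree if each node but the first has exactly one tree edge to an earlier node.

**Lemma 3.2.1.** In a multigraph, fix a spanning tree and an adapted order. For each node in some set, pair its tree edge to an earlier node with another edge from it to an earlier node. These pairs form an exchange system. Exchanging all of them in the tree gives a spanning tree.

**Proof.** Give each tree edge and each paired edge the position of its later endpoint as weight, and give all other edges a larger weight. When Kruskal's algorithm reaches weight $i$, the first $i-1$ nodes form one component and the others are isolated. The minimum spanning trees therefore consist of one arbitrary edge of weight $i$ for each position $i\ge2$. ∎

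**Lemma 3.2.2.** For any spanning trees $T,T'$ of $G$, the set $T\triangle T'$ can be partitioned into $O(\ln n)$ exchange systems in which each pair has one edge from $T$ and one from $T'$.

**Proof.** Let $k=|T\setminus T'|\ge1$. Contract $T\cap T'$ and delete the edges outside $T\cup T'$. The result is a multigraph on $k+1$ nodes formed by two disjoint spanning trees, which we still call $T$ and $T'$. Its exchange systems are exchange systems of $G$: give very low weights to the contracted edges and very high weights to the deleted ones.

We claim that Lemma 3.2.1, applied to one of the two trees, gives at least $k/4$ pairs. Take an order adapted to $T$. If at least $k/4$ nodes have a $T'$-edge to an earlier node, the claim holds.

Otherwise $k>4$, and more than $3k/4$ nodes have no such edge. These nodes are pairwise nonadjacent in $T'$, so their $T'$-degrees sum to at most $k$. Thus $T'$ has more than $k/2$ leaves. Choose a $T$-edge at each leaf of $T'$. List the inner nodes of $T'$ in an order adapted to the subtree they form. Then append the leaves, either in a fixed order or in its reverse. Both resulting orders are adapted to $T'$. Each chosen edge leads from its leaf to an earlier node in at least one of them. So one of the two orders gives at least $k/4$ pairs, proving the claim.

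Exchange these pairs in the tree to which the order was adapted. This removes exactly the paired edges from the symmetric difference, and $k$ drops to at most $3k/4$. Repeat until $k=0$. ∎

**Proof of Theorem 3.2.1.** If $G$ is a tree, all three quantities vanish, so assume it is not.

*Lower bound.* Take an $\epsilon$-private mechanism with expected error at most $\alpha$ on all inputs, and an exchange system with weight function $u$. Put $a_i=\mathbf 1_{e_i}-\mathbf 1_{f_i}$. Given $R$ and an input $z$, run the mechanism on $2Ru+z$. Output $\sigma_i=1$ if the returned tree contains $f_i$, and $\sigma_i=-1$ otherwise. This procedure is $\epsilon$-private.

Suppose $\|z\|_1\le R$. If the returned tree is one of the $2^k$ trees of the system, $\operatorname{loss}(z,\sigma)$ is its excess weight over the best of them. If it is not, its error is at least $2R-\|z\|_1\ge\|z\|_1\ge\operatorname{loss}(z,\sigma)$. In both cases the loss is at most the error. Proposition 3.1.1 gives $\Gamma(a)\le C\epsilon\alpha$.

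*Upper bound.* Fix a spanning tree $T_0$. For any spanning tree $T$, Lemma 3.2.2 writes $\mathbf 1_T-\mathbf 1_{T_0}=\sum_ia_i$. Here the $a_i$ are $2$-sparse, have disjoint supports, and come from $q\le C\ln n$ exchange systems.

Concatenate optimal admissible vectors of these systems into a vector $b$. If $S$ meets the systems in $s_1,\dots,s_q$ indices, then $K_S$ lies in the product of its $q$ projections, so
$$\operatorname{vol}(K_S)\le\frac{\prod_{i\in S}2b_i}{s_1!\cdots s_q!}\le\frac{\prod_{i\in S}2qb_i}{|S|!}.$$
Thus $qb$ is admissible, and $\Gamma(a)\le q^2\Gamma^*$.

By (1) and Proposition 2.2.1, we may run Refine on the family of all spanning trees, with $x_0=\mathbf 1_{T_0}$ and $\beta_l=C2^{-l}\Gamma^*\ln^2n$. Then $H\le C\Gamma^*\ln^4n$, and Proposition 2.3.1 gives the bound. ∎

# Chapter 4. Application to graph sketching and node data

Both applications use the same exchange system of the complete graph. For distinct nodes $x,y,u_1,\dots,u_k$, it consists of the pairs $(xu_i,yu_i)$. It arises from Lemma 3.2.1 for the star centered at $x$, with $x$ and $y$ first in the order.

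## 4.1 Graph sketching

In the sketching framework of [Pin18], nodes are questions and a record is a vector $z\in\{0,1\}^V$ of answers. The record adds $z_iz_j$ to the weight of each edge $ij$. More generally, suppose each individual adds a vector from a public finite set $\mathcal U\subset[-1,1]^E$. For example, $|\mathcal U|\le2^d$ when the answers are known functions of $d$ binary attributes.

Let $K_{\mathcal U}$ be the convex hull of $\pm\mathcal U$ and the vectors $\pm\mathbf 1_e$, which are included to make it full-dimensional. Privacy for $K_{\mathcal U}$ protects the addition or removal of one individual.

**Theorem 4.1.1.** For every $G$ and $\mathcal U$, some mechanism is $\epsilon$-private for $K_{\mathcal U}$ and has error at most
$$\frac{C\,n^{3/2}\sqrt{\ln(n|\mathcal U|)}}{\epsilon}\,\ln\frac n\gamma$$
with probability at least $1-\gamma$, for every $\gamma\in(0,1)$.

Conversely, let $G$ be complete, $0<\epsilon\le1$, and let $q$ be an integer with $1\le q\le n-2$. Then some set of at most $(2n)^q$ sketching records has $\mathrm{Opt}(G,K_{\mathcal U},\epsilon)\ge c\,n^{3/2}\sqrt q/\epsilon$.

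**Proof.** For the upper bound, Maurey's sampling argument [Pis81] gives the sparse approximations directly. Draw $2^l$ independent uniform edges of $T$, and let $X$ be the sum of their indicator vectors times $(n-1)2^{-l}$. For each generator $v$ of $K_{\mathcal U}$, the variable $\langle v,X-\mathbf 1_T\rangle$ is a sum of $2^l$ independent centered terms, each in an interval of length $2n2^{-l}$. Hoeffding's inequality and a union bound give an outcome with
$$\|X-\mathbf 1_T\|_*\le\beta_l:=Cn\sqrt{2^{-l}\ln(n|\mathcal U|)}.$$
Apply Proposition 2.3.1 to all spanning trees, with $x_0=0$ and $\beta_0=n$. The sum defining $H$ is geometric, so $H\le Cn^{3/2}\sqrt{\ln(n|\mathcal U|)}$.

For the lower bound, let $h$ be the largest power of two with $k=qh\le n-2$. Then $k>(n-2)/2$. Consider the $(2h)^q$ vectors $r\in\{-1,1\}^k$ formed by concatenating $q$ signed rows of an $h\times h$ Hadamard matrix. For each $r$, include the record that answers "yes" exactly at $x$ and at the nodes $u_i$ with $r_i=1$. Its contribution $v^r$ satisfies
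$$v^r(xu_i)-v^r(yu_i)=(1+r_i)/2.$$
Since $(v^r-v^{-r})/2\in K_{\mathcal U}$, the projection $K_{[k]}$ contains every $r/2$. It thus contains a product of $q$ cross-polytopes, each of volume $h^{h/2}/h!\ge h^{-h/2}$.

Any admissible $b$ therefore has $\prod_i2b_i\ge k!\,h^{-k/2}$. The arithmetic–geometric mean inequality gives $\sum_ib_i\ge ck^2/\sqrt h=ck^{3/2}\sqrt q$. Theorem 3.2.1 completes the proof. ∎

On the complete graph, once a record may touch $\Omega(n)$ edges, the bounds of Section 2.1 give only $O(n^2\log n/\epsilon)$. With polynomially many possible records, Theorem 4.1.1 gains a factor of order $\sqrt{n/\log n}$. In this setting it reaches, under pure privacy, the exponent $3/2$ that [PRWZ25] obtain for the cube under approximate privacy.

## 4.2 Individuals as nodes

In clustering, an individual is often a node, and the weights are distances. Changing one individual's data then affects only the incident edges. Let $K_{\rm node}$ be the convex hull of the vectors in $[-1,1]^E$ that are supported on the edges at a single node.

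**Corollary 4.2.1.** For $K_{\rm node}$, every spanning tree satisfies $\Gamma(T)\le\sum_x\deg_T(x)^2$. If $w$ has a minimum spanning tree of maximum degree $d$, then VolumeTree has error $O(dn\ln(n/\gamma)/\epsilon)$ with probability at least $1-\gamma$, without knowing $d$. On the complete graph, $\mathrm{Opt}(G,K_{\rm node},\epsilon)\ge cn^2/\epsilon$ for $0<\epsilon\le1$.

**Proof.** For $xy\in T$, put $b_{xy}=\deg_T(x)+\deg_T(y)$. The numbers $1/b_e$ sum to at most one at each node, so $b$ is admissible by Remark 2.2.1. Its coordinates sum to $\sum_x\deg_T(x)^2$.

For maximum degree $d$, we get $\Gamma(T)\le2dn$ and $\Delta(T)=d$. As in Corollary 2.4.1, $\Lambda(T)\le Cdn$, and Theorem 2.3.2 applies.

For the exchange system above with $k=n-2$, the projection $K_{[k]}$ contains $[-1,1]^k$. Hence any admissible vector has $\prod_ib_i\ge k!$, so $\Gamma^*\ge ck^2$. Theorem 3.2.1 gives the lower bound. ∎

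On inputs with a bounded-degree optimal tree, the guarantee of Theorem 2.3.2 is thus smaller than the best possible worst-case error by a factor of order $n/\log n$.

## 4.3 Discussion

The results have three limitations.

- The mechanisms enumerate spanning trees, whereas PAMST runs in polynomial time.
- Theorem 3.2.1 leaves a factor $O(\log^5n)$. For the $\ell_1$ ball and the cube, the bounds of [HT24] are sharper in their logarithmic factors.
- The lower bounds concern real weights and convex neighborhood notions, as in [HT10]. They are not claimed for mechanisms defined only on integer-valued databases. The upper bounds hold for any relation contained in $K$.

# Conclusion

Up to logarithmic factors, privately finding a minimum spanning tree costs no more than publishing the weights of that tree, whatever the norm that defines privacy. The optimal worst-case error on each graph is governed by the volumes of the projections of $K$ along exchange systems. This recovers the guarantee of PAMST for the cube, and improves it polynomially for structured contributions. Natural next steps are a polynomial-time mechanism for explicitly listed records, and the corresponding characterization under approximate privacy.

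# Bibliography

[BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.

[BM87] J. Bourgain, V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Inventiones Mathematicae 88, 1987.

[DNTT18] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS 2018.

[DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9, 2014.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[HT24] R. Hladík, J. Tětek. Near-universally-optimal differentially private minimum spanning trees. arXiv:2404.15035.

[IPR26] J. Imola, R. Pagh, L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

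[NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

[Pin18] R. Pinot. Minimum spanning tree release under differential privacy constraints. arXiv:1801.06423.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.

[PRWZ25] R. Pagh, L. Retschmeier, H. Wu, H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. PODS 2025.

[RR22] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

[RS16] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.

[Sea16] A. Sealfon. Shortest paths and distances with differential privacy. PODS 2016.

# Appendix A. Complementary proof for Lemma 2.2.1

**Statement.** If $x\in(0,\infty)^S$ and $b_ix_i\le\eta$ on $S$, then some $y\in[-1,1]^S$ has $N(xy)\le2\eta$ and $\sum_iy_i^2\ge c_0|S|$.

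**Proof.** Here $\mathrm e=\exp(1)$. Let $s=|S|$, $I=[-1,1]^S$, and
$$P=\{(x_iz_i/\eta)_{i\in S}:z\in K_S\},\qquad Q=P+I/s.$$
By admissibility, each coordinate projection of $P$ satisfies $\operatorname{vol}(P_J)\le2^{|J|}/|J|!$, with the convention $\operatorname{vol}(P_\emptyset)=1$.

Adding a segment of length $t$ to a convex body increases its volume by $t$ times the volume of its projection along the segment. Applying this once per coordinate gives
$$\operatorname{vol}(Q)=\sum_{J\subset S}\Big(\frac2s\Big)^{s-|J|}\operatorname{vol}(P_J)\le\Big(\frac2s\Big)^s\sum_{J\subset S}\frac{s^{|J|}}{|J|!}\le\Big(\frac{4\mathrm e}s\Big)^s.$$
By Proposition 1.2.2, the polar body
$$Q^\circ=\Big\{y:\frac1\eta\Big\|\sum_{i\in S}x_iy_ia_i\Big\|_*+\frac{\|y\|_1}s\le1\Big\}$$
has volume at least $c^s$.

The function $z\mapsto\operatorname{vol}(Q^\circ\cap(z+I))$ is even, and log-concave by the Brunn–Minkowski inequality. So it is largest at $z=0$. Its integral is $2^s\operatorname{vol}(Q^\circ)$. Its support lies in the $\ell_1$ ball of radius $2s$, whose volume is $(4s)^s/s!\le(4\mathrm e)^s$. Hence $Q^\circ\cap I$ has volume at least $c^s$, for a smaller $c$.

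For $y$ uniform in $Q^\circ\cap I$, the variable $\sum_ib_ix_iy_i$ has an even log-concave density supported in $[-s\eta,s\eta]$. It therefore lies in $[-\eta,\eta]$ with probability at least $1/s\ge2^{-s}$. Thus $\{y\in I:N(xy)\le2\eta\}$ has volume at least $c_1^s$ for an absolute constant $c_1>0$.

The Euclidean ball of radius $\sqrt{c_0s}$ has volume at most $(2\pi\mathrm ec_0)^{s/2}$. For $c_0<c_1^2/(2\pi\mathrm e)$ it cannot contain this set, and any point of the set outside the ball is a suitable $y$. ∎
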